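\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\len}{\mathrm{len}}

\title{Can we summarize what we believe?\\
Lossy histories of belief revision\\ and one-way functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Every doxastic state results from some history of lexicographic revisions,
which may be very large. A small history might be expected to retain at least a
part of the state, especially when models are easy to compare. If one-way
functions exist, it may retain essentially nothing: there are total preorders
defined by formulae of polynomial size, and efficiently samplable pairs of
models, that no history of polynomial size on the same alphabet sorts
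non-negligibly better than a coin toss. The same holds for all rankings
computed by circuits of polynomial size. The assumption is also necessary.
Without one-way functions, every such preorder on $n$ variables and every such
distribution have a history of polynomial size that beats the coin by
$\Omega(n^{-5})$. Histories are measured as circuits; one-way functions are
non-uniform, and only required on an infinite set of lengths.
\end{abstract}

\section{Introduction}
\label{introduction}

Minutes stand for meetings. Abstracts stand for articles, marks for years of
school. A summary loses something, and is accepted because it keeps something
else.

Beliefs call for summaries too. Iterated belief revision operates on a doxastic
state, a total preorder that tells which of two situations is more
believed~\cite{spoh-88,naya-94,darw-pear-97}. The situations are exponentially
many. A way to store their order is a history, a sequence of revisions that
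produces it. Histories of lexicographic revisions express every state, and are
the most compact of the four representations compared by
Liberatore~\cite{libe-24-a}. Sequences of many other revisions translate into
them~\cite{libe-23}.

A history sometimes shrinks for free, because one of its revisions is
redundant. Detecting this is coNP-complete for lexicographic
revisions~\cite{libe-24-b} and $\mathrm{D}^p$-hard for heterogeneous
ones~\cite{libe-25}. Otherwise, space may be bought with accuracy. This trade
is left open in both the study of redundancy and that of
representations~\cite{libe-24-a,libe-24-b}. The latter also mentions another
way of storing a state: a single formula that reads two models and compares
them.

This article asks how much of a state a small history can keep. The conditions
are favorable to the history. The state has a small comparison formula, so that
little information is there to be stored. It is transitive, so that the cycles
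that obstruct the numerical representation of preferences~\cite{dong-etal-26}
are absent. The history is only tested on pairs of models from an efficiently
samplable distribution, and may be tailored to it. Its revisions are arbitrary
circuits on the alphabet of the state. The time to find it is not counted. It
only has to be right noticeably more often than wrong.

Even this may be impossible. The main result is that {\em some such states
admit no history of polynomial size that is noticeably better than a coin toss
if and only if one-way functions exist}. The functions are computed by circuits
and secure against circuits, on an infinite set of lengths.

The closest earlier results are outside belief revision. Whether an equivalence
relation that is easy to decide has an invariant that is easy to compute was
studied by Blass and Gurevich~\cite{blas-gure-84} and by Fortnow and
Grochow~\cite{fort-groc-11}; their invariants are exact. In cryptography,
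encryption that preserves the numerical order cannot hide the distance between
messages from a large domain~\cite{bold-etal-09}, while encryption that reveals
the order through a comparison procedure can~\cite{bone-etal-15}. Bun and
Zhandry make the comparison consistent on malformed ciphertexts by
non-interactive zero-knowledge proofs~\cite{bun-zhan-16}. These tools are not
known to follow from one-way functions, and ideal order-revealing encryption
provably does not in a black-box way~\cite{zhan-zhan-18}.

They are avoided here by exploiting a gap between two and three. Defeating
histories only requires hiding information from {\em two} models at a time.
Transitivity only constrains {\em three}. Each model carries evidence of its
correctness that three models can read but two cannot.

Section~\ref{definitions} contains the definitions. The following sections
prove:

\begin{itemize}

\item a sufficient condition for a history to be no better than a coin, in
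Section~\ref{condition};

\item a construction of a doxastic state meeting it, from any way of sealing a
bit, in Section~\ref{construction};

\item the failure of all histories of polynomial size if one-way functions
exist, and also under a worst-case assumption if the distribution is not
required to be samplable, in Section~\ref{hardness};

\item the converse, a history that beats the coin if one-way functions do not
exist, in Section~\ref{converse};

\item the extension of the negative results to rankings and to heterogeneous
sequences of revisions, in Section~\ref{other}.

\end{itemize}

Section~\ref{conclusions} discusses the results and what they leave open.

\section{Definitions}
\label{definitions}

A model over $n$ variables is a string of $n$ bits. A doxastic state is a total
preorder $\leq$ on all models. Its strict part $I<J$ means that $I$ is more
believed than $J$.

\begin{definition}
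A {\em comparison formula} of a doxastic state is a formula over two copies of
the alphabet that is true on the pair $(I,J)$ exactly when $I\leq J$.
\end{definition}

A lexicographic revision puts its models before all others, and keeps the
previous order within the two groups. Starting from the flat state, where all
models are equivalent, two models are sorted by the most recent revision that
distinguishes them.

\begin{definition}
A {\em history} is a sequence of revisions $R=[R_1,\ldots,R_m]$. It sorts
$I<_R J$ if, for some $\ell$, the two models agree on
$R_{\ell+1},\ldots,R_m$ while $I\models R_\ell$ and $J\not\models R_\ell$.
\end{definition}

Revisions are over the alphabet of the state. Repeated subformulae of a
revision are counted once: a revision is a circuit, its size is the number of
its nodes, and the size of a history is the sum over its revisions. Lower
bounds for this size also apply to ordinary formulae. The comparison formulae
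built below are small even without sharing.

A history is tested by revising it by a formula with two models only, and
checking which of the two is then believed.

\begin{definition}
A {\em test distribution} for a doxastic state is a distribution on the pairs
of models $(I,J)$ such that $I<J$. The {\em advantage} of a history $R$ on it
is
\[
\Pr[I<_R J]-\Pr[J<_R I].
\]
\end{definition}

A history of advantage $\varepsilon$ is right with probability
$(1+\varepsilon)/2$ if its ties are settled by a coin. A history that produces
the state has advantage one. The empty history has advantage zero.

As an example, let the state be the order of binary numbers, and the test pair
be two consecutive numbers at random. The history
$[\neg x_n,\ldots,\neg x_1]$ is exact, where $x_1$ is the most significant bit.
Forgetting all revisions but the first $k$ only causes errors when the last $k$
bits overflow. The advantage is still at least $1-2^{1-k}$.

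Asymptotic statements are about {\em families}, indexed by a parameter
$\lambda$ that ranges over an infinite set of integers. Polynomial means
bounded by a polynomial in $\lambda$. Negligible means eventually less than
$\lambda^{-c}$, for every $c$. A family of distributions is {\em samplable} if
it is output by circuits of polynomial size fed with uniform bits. Two
distributions are {\em $(s,\delta)$-indistinguishable} if the acceptance
probabilities of every circuit of size at most $s$ on them differ by at most
$\delta$. The {\em distance} between distributions is their total variation
distance.

\begin{definition}
\label{oneway}
A {\em one-way function} is a family of circuits $f_\lambda$ of polynomial size
such that every family of circuits of polynomial size finds a preimage of
$f_\lambda(x)$, for uniform $x$, with negligible probability.
\end{definition}

Two classical results are used. The first is by H{\aa}stad, Impagliazzo, Levin
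and Luby~\cite{hast-etal-99}, the second by Impagliazzo and
Luby~\cite{impa-luby-89}.

\begin{fact}
\label{generator}
If a one-way function exists, there are circuits
$G_\lambda:\{0,1\}^k\rightarrow\{0,1\}^{3k}$ of polynomial size, on the same
indices and with $k=k(\lambda)\geq 1$, whose output on a uniform input is
distinguished from uniform only negligibly by circuits of polynomial size.
\end{fact}

\begin{fact}
\label{inversion}
If one-way functions do not exist, for every samplable family of pairs $(A,B)$
and every positive polynomial $p$ there are randomized circuits $S$ of
polynomial size such that $(A,S(A))$ is within distance $1/p(\lambda)$ of
$(A,B)$.
\end{fact}

The circuit $S$ is said to sample $B$ given $A$ with error $1/p(\lambda)$. The
error is the average over $A$ of the distance between $S(A)$ and the true
conditional distribution. Fact~\ref{inversion} is usually stated for infinitely
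many indices. It holds for all of them here, because Definition~\ref{oneway}
allows every infinite index set. If the least size of $S$ were not polynomial,
it would outgrow every polynomial along some subsequence, against the usual
statement applied to that subsequence.

\section{A sufficient condition for total loss}
\label{condition}

The example of consecutive numbers is easy because close numbers look different
from distant ones. The first lemma shows that histories depend on such
differences. If all pairs of a long sequence look alike, no small history
detects its direction. Related bounds are known for sequences of numbers that
are always increasing~\cite{bold-etal-09,jako-etal-16}; here even a slight bias
has to be excluded.

\begin{lemma}
\label{alike}
Let $R$ be a history of $m$ revisions and size at most $s$. Let
$X_0,\ldots,X_{M-1}$ be jointly distributed models, with $M\geq 4$. If
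$(X_j,X_k)$ is $(10s,\delta)$-indistinguishable from $(X_0,X_1)$ for all $j<k$,
then
\[
\Pr[X_0<_R X_1]-\Pr[X_1<_R X_0]\leq m\,(4/M+12\delta).
\]
\end{lemma}

\begin{proof}
Fix an index $\ell$. Map every model $I$ to a complex unit vector $\phi(I)$
with a coordinate for each truth evaluation of $R_{\ell+1},\ldots,R_m$. The
only nonzero coordinate is that of the evaluation given by $I$. Its value is
$1$ if $I\models R_\ell$ and the imaginary unit $\mathrm{i}$ otherwise.

The inner product $\langle\phi(I),\phi(J)\rangle$, conjugate in its first
argument, is $1$ if the models agree on $R_\ell,\ldots,R_m$. It is
$\mathrm{i}$ if $R_\ell$ is the revision that sorts $I<_R J$, and $-\mathrm{i}$
if it is the one that sorts $J<_R I$. It is zero otherwise. Each of the first
three cases is recognized by a circuit of size at most $10s$.

Let $\E\langle\phi(X_0),\phi(X_1)\rangle=c_\ell+\mathrm{i}a_\ell$. Then
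$c_\ell\geq 0$, and the quantity to bound is $a_1+\cdots+a_m$. By assumption,
$\E\langle\phi(X_j),\phi(X_k)\rangle$ is within $3\delta$ of
$c_\ell+\mathrm{i}a_\ell$ for all $j<k$.

The root of unity $\omega=e^{2\pi\mathrm{i}/M}$ satisfies
\[
\sum_{j<k}\omega^{k-j}=\sum_{d=1}^{M-1}(M-d)\omega^d
=-M-\frac{M}{\omega-1}
=-\frac M2+\mathrm{i}\,\frac M2\cot\frac\pi M .
\]
Therefore,
\begin{align*}
0\leq\E\Big\|\sum_j\omega^j\phi(X_j)\Big\|^2
&=M+2\,\mathrm{Re}\sum_{j<k}\omega^{k-j}\,
\E\langle\phi(X_j),\phi(X_k)\rangle\\
&\leq M-Mc_\ell-Ma_\ell\cot\frac\pi M+3\delta M^2 .
\end{align*}
Since $\tan(\pi/M)\leq 4/M$, this gives $a_\ell\leq 4/M+12\delta$. Summing over
$\ell$ proves the claim.
\end{proof}

The error $\delta$ is not multiplied by $M$. The sequence can be exponentially
long.

\section{A state that histories do not approximate}
\label{construction}

The aim is a doxastic state containing increasing sequences of $2^\lambda$
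models whose pairs all look alike. In this section $\lambda\geq 2$, and sums of
bits are modulo two.

\subsection{Summary}

The models are built in four layers.

A {\em label} encodes a position in the sequence under a secret key. Two labels
reveal which position comes first and nothing else. Labels of the same key are
ordered transitively. Arbitrary strings are not, and a doxastic state has to
sort them all. The other three layers remove the cycles.

A {\em certificate} shows that a label comes from a key. It is checked a few
bits at a time, and a few of its bits reveal nothing.

A {\em record} contains a label and an encrypted certificate. Three records
with different labels together decrypt their certificates, while two do not. A
cycle of three labels shows up as one of polynomially many forbidden patterns.

A {\em model} contains a record and some sealed boxes. A forbidden pattern
needs three participants, and each of them has to open a different box. Only
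two boxes are provided.

\subsection{Labels}

Labels combine known devices: the reduction of comparison to equality of
prefixes~\cite{lin-tzen-05}, a shuffle that hides which prefix
matches~\cite{cash-etal-18}, and dual bases that only disclose inner
products~\cite{okam-taka-09}.

A position is a number $j<2^\lambda$, of bits $j_1\ldots j_\lambda$ from the
most significant. Let $\F$ be the field of $2^{\lambda+2}$ elements, written as
bit strings in a fixed basis. Let $j^{<\ell}$ be $j$ with its bits from the
$\ell$-th on set to zero. Three field elements are defined by appending two
bits:
\[
\bar\jmath=(j,0,0),\qquad
a_\ell(j)=(j^{<\ell},j_\ell,0),\qquad
b_\ell(j)=(j^{<\ell},0,1-j_\ell).
\]
The equality $a_\ell(j)=b_\ell(k)$ holds for exactly one $\ell$ if $j<k$, and
for none otherwise. The column and row vectors
\[
u_\ell(j)=\big(\bar\jmath\,a_\ell(j),\ \bar\jmath,\ a_\ell(j),\ 1\big)^T,
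\qquad
v_\ell(k)=\big(1,\ -b_\ell(k),\ -\bar k,\ \bar k\,b_\ell(k)\big)
\]
have product
\begin{equation}
\label{product}
v_\ell(k)\,u_\ell(j)=(\bar\jmath-\bar k)\big(a_\ell(j)-b_\ell(k)\big).
\end{equation}

A {\em key} comprises a cyclic shift $\sigma$ of $\{1,\ldots,\lambda\}$ and
invertible $4\times 4$ matrices $B_1,\ldots,B_\lambda$ over $\F$. The {\em
label} of position $j$ with nonzero multipliers
$\rho_1,\ldots,\rho_\lambda\in\F$ is the list of the vectors
\[
U_t=\rho_t\,B_t\,u_{\sigma(t)}(j),\qquad
V_t=v_{\sigma(t)}(j)\,B_t^{-1},\qquad t=1,\ldots,\lambda .
\]

A relation $\prec$ is defined on all strings of this format. Let $c$ and $c'$
be distinct, with $c$ the first in alphabetical order. Then $c\prec c'$ if
$V'_tU_t=0$ for some $t$, and $c'\prec c$ otherwise. Exactly one direction
holds between any two distinct strings.

\begin{lemma}
\label{labels}
On the labels of any single key, $\prec$ is a linear order that puts lower
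positions first. If the key and the multipliers are uniform and independent,
the pair of labels of positions $j$ and $k$ has the same distribution for all
$j<k$.
\end{lemma}

\begin{proof}
Let $c$ and $c'$ be labels of positions $j$ and $k$ under the same key. By
(\ref{product}), some $V'_tU_t$ is zero if and only if $j\leq k$. In
particular, different positions have different labels. The relation $\prec$
sorts labels by position and then alphabetically, which proves the first claim.

Let $j<k$. For each $t$, let $U$ be the matrix of columns $U_t,U'_t$ and $V$
that of rows $V_t,V'_t$. Both have rank two, since $\bar\jmath\neq\bar k$. The
product $W_t=VU$ has zero diagonal. Its entry $V_tU'_t$ is never zero. Its
entry $V'_tU_t$ is zero for exactly one $t$, which is uniform because of
$\sigma$. The multipliers make the nonzero entries independent and uniform on
$\F\setminus\{0\}$. The distribution of $W_1,\ldots,W_\lambda$ is therefore the
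same for all $j<k$.

What remains is to show that $B_t$ makes $(U,V)$ uniform among the pairs of
rank-two matrices of product $W=W_t$. This holds if the action
$(U,V)\mapsto(BU,VB^{-1})$ of the invertible matrices is transitive on them.

Let $r$ be the rank of $W$. Fix a basis $x_1,x_2$ of $\F^2$ whose last $2-r$
vectors span $\ker W$. Fix $2-r$ vectors that span a complement of the image of
$W$. Given $(U,V)$, take $Ux_1$ and $Ux_2$, a preimage under $V$ of each of
those $2-r$ vectors, and $r$ vectors that span $\ker V$ together with
$U(\ker W)$. These four vectors are a basis of $\F^4$: two of them are a basis
of $\ker V$, and $V$ maps the other two to a basis of $\F^2$. The same recipe
gives a basis for any other pair $(U^*,V^*)$. The matrix $B$ that maps the
first basis to the second satisfies $BU=U^*$ and $V^*B=V$.
\end{proof}

Labels are computed by a circuit $E(\kappa,y)$ of polynomial size, where
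$\kappa$ is the key and $y$ comprises the position and the multipliers. Illegal
parts of the input, like singular matrices, are replaced by fixed legal ones.
This way, all outputs of $E(\kappa,\cdot)$ are labels of a single key, for
every string $\kappa$.

\subsection{Certificates}

The values of the gates of $E$ certify a label, but each of them may be
sensitive. They are protected by splitting them into shares, following the idea
of randomized tableaux~\cite{kili-88} and private circuits~\cite{isha-etal-03}.

\begin{lemma}
\label{certificates}
There are a polynomial length $L$, a set of places among $1,\ldots,L$ called
key bits, and polynomially many constraints on a string $c$ and a certificate
$w\in\{0,1\}^L$, each on at most six bits of $w$ and one of $c$, such that:
\begin{enumerate}
\item if $c$ and $w$ satisfy the constraints then $c=E(\kappa,y)$ for some $y$,
where $\kappa$ is a function of the key bits of $w$;
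\item a randomized circuit of polynomial size draws key bits from $\kappa$;
another, given $y$, completes them to a certificate that satisfies the
constraints with $E(\kappa,y)$;
\item if the key bits are drawn once and completed independently to $w$ for $y$
and to $w'$ for $y'$, the joint distribution of $w$ and $w'$ on any set of
fewer than $\lambda$ places depends only on that set and on the two labels.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $E$ with NAND gates only. To share a bit $x$ is to draw
$x_1,\ldots,x_\lambda$ uniformly subject to their sum being $x$. The share
$x_j$ is said to be in column $j$. The value of every input and gate is shared,
in the order of evaluation. The shares of $\kappa$ are the key bits.

For a gate $z=1+xx'$, define $p^0=1$ and $p^i=p^{i-1}+x_ix'$, so that
$p^\lambda=z$. The values $p^0,\ldots,p^{\lambda-1}$ are also shared, and the
shares of $p^\lambda$ are those of $z$. The gate is expressed by the equations
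\[
\sum_j p^0_j=1,\qquad
\sum_j\big(p^i_j+p^{i-1}_j+x_ix'_j\big)=0\quad(i=1,\ldots,\lambda).
\]
For every output $z$, a further equation sets $\sum_jz_j$ to the corresponding
bit of $c$.

Each equation has the form $f_1+\cdots+f_\lambda=b$. The certificate comprises
all shares and the partial sums $q_j=f_1+\cdots+f_j$ of all equations. The
constraints are $q_1=f_1$, $q_j=q_{j-1}+f_j$ and $q_\lambda=b$. They imply the
equations, which imply that the shared values are a computation of $E$ with
output $c$. The first two claims follow.

For the third, let a share mark its own column. Let a partial sum of the
equation that links $p^{i-1}$ to $p^i$ mark column $i$. The other partial sums
mark nothing. Fewer than $\lambda$ places leave some column $j^*$ unmarked.

The shares outside column $j^*$ in the two certificates are independent uniform
bits, counting the key bits once. Indeed, any $\lambda-1$ shares of a value are
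uniform and independent of everything drawn before them. Each selected place is
a fixed function of these shares and the labels. A selected share is one of
them. A selected partial sum $q_j$ is $f_1+\cdots+f_j$ if $j<j^*$, and
$b+f_{j+1}+\cdots+f_\lambda$ otherwise. Neither expression involves column
$j^*$.
\end{proof}

\subsection{Records}

Three different labels are first given three different roles. For every two
places $i,i'$ of a label and every bit $b$, a {\em role function} maps $c$ to
$1$ if $c_i=b$; otherwise, it maps $c$ to $2$ if $c_{i'}=0$ and to $3$ if
$c_{i'}=1$. The role functions are polynomially many. Any three distinct
strings receive three distinct roles from one of them: some place separates one
string from the other two, and some place separates these two.

Let $K$ be the least power of two that is at least $2L$. A table is an
$L\times K$ array of bits. A {\em secret} comprises:
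\begin{itemize}
\item a uniform key, and key bits drawn from it;
\item a uniform table $T$;
\item for every role function $h$, three tables $T_h^1,T_h^2,T_h^3$, uniform
subject to their sum being $T$.
\end{itemize}

The record of a position is generated from the secret with fresh randomness. A
label $c$ of the position is drawn, the key bits are completed to a certificate
$w$, and indices $r_1,\ldots,r_L$ are drawn uniformly from $\{1,\ldots,K\}$.
The {\em record} comprises:
\begin{itemize}
\item the label $c$;
\item the index $r_v$ and the masked bit $e_v=w_v+T[v,r_v]$, for every place
$v$;
\item the table $T_h^{h(c)}$, for every role function $h$.
\end{itemize}
Arbitrary strings of this format are also called records.

\begin{lemma}
\label{records-two}
For all $j<k$, the pair of records of positions $j$ and $k$ generated from a
random secret is within distance $2^{-\lambda}$ of the pair of positions $0$
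and $1$.
\end{lemma}

\begin{proof}
The labels have the same distribution in the two cases by Lemma~\ref{labels}.
The indices are uniform and independent of everything drawn before. A place $v$
collides if $r_v=r'_v$. The probability of $\lambda$ or more collisions is at
most $(L/K)^\lambda\leq 2^{-\lambda}$.

Fix the key, the multipliers, and indices with fewer collisions than that. It
suffices to show that the distribution of the rest depends only on the labels
and the indices. For each $h$ the records contain at most two of the three
tables, selected by the labels. These tables are uniform and independent of
each other, of $T$ and of the certificates. Since $T$ is uniform, the masked
bits are uniform subject to $e_v+e'_v=w_v+w'_v$ on the colliding places. The
joint distribution of these sums depends only on the labels and the colliding
places, by Lemma~\ref{certificates}.
\end{proof}

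Three records are instead enough for checking the certificates. A {\em pattern}
is a triple $(P_1,P_2,P_3)$ of mutually exclusive conjunctions of literals on
the bits of a record. It {\em occurs} in a set of records if each $P_a$ is
satisfied by a record of the set.

\begin{lemma}
\label{records-three}
There is a list of polynomially many patterns such that:
\begin{enumerate}
\item if none of them occurs in a set of three arbitrary records with distinct
labels, these are labels of a single key;
\item given a secret and a pattern of the list, a circuit of polynomial size
finds a number $a^*$ such that no record generated from that secret satisfies
$P_{a^*}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a role function $h$ and three records, numbered so that the $a$-th has
role $a$. Let $T^*$ be the sum of their tables for $h$. Decode the certificate
of the $a$-th as $w^a_v=e^a_v+T^*[v,r^a_v]$. A {\em check} is either a
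constraint of Lemma~\ref{certificates} on one label and its decoded
certificate, or the equality of a key bit in two decoded certificates.

A check reads at most one bit of a label and six decoded bits. A decoded bit
$w^a_v$ is determined by $r^a_v$, $e^a_v$ and the entry $[v,r^a_v]$ of the
three tables. The list contains a pattern for every $h$, every check, and every
value of these data that makes the check fail. Its conjunction $P_a$ says that
the record has role $a$ under $h$ and contains the data assigned to the $a$-th
record. There are $O(K^6)$ patterns for each role function and check.

Three distinct labels have distinct roles under some $h$. If no pattern occurs,
all checks for this $h$ succeed. The three decoded certificates satisfy the
constraints and have the same key bits. Lemma~\ref{certificates} gives the
first claim.

For the second, suppose that some $P_a$ prescribes a table entry different from
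that of $T_h^a$ in the secret. Then $a^*=a$. Otherwise, the pattern decodes by
the true entries of $T$. A generated record that satisfies $P_a$ then has in
its actual certificate the bits that the pattern decodes for the $a$-th record.
If the failed check is a constraint on the $a$-th record, $a^*=a$, because
generated certificates satisfy all constraints. If it is the equality of a key
bit, one of the two decoded values differs from that bit in the secret; $a^*$
is the number of the corresponding record.
\end{proof}

\subsection{Models}

A comparison formula reads two models, and cannot see a pattern spread over
three. Patterns are instead prevented from occurring. The tool is what
cryptography calls a perfectly binding commitment.

\begin{definition}
A {\em seal scheme} comprises two formulae $F_0(z,o)$ and $F_1(z,o)$, and a
distribution on the models of each, such that $F_0(z,o)\wedge F_1(z,o')$ is
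unsatisfiable. If $F_b(z,o)$ holds, $z$ is a {\em seal} of $b$ and $o$ is its
{\em opening}. The scheme is {\em $(s,\delta)$-hiding} if the two distributions
of $z$ are $(s,\delta)$-indistinguishable.
\end{definition}

A {\em box} is a pair of seals, read as a number of two bits. It can be opened
to at most one number. The variables of a model are divided into:
\begin{itemize}
\item a {\em header}, made of two boxes for each pattern of
Lemma~\ref{records-three};
\item a record;
\item for each pattern, a pointer to one of its two boxes and an opening of a
box.
\end{itemize}

A model is {\em valid} if, whenever its record satisfies the conjunction $P_a$
of a pattern, its opening for that pattern opens the pointed box to $a$.

The doxastic state sorts models by their header, alphabetically. Among the
models of the same header, the invalid ones are equivalent to each other and
come last. Two valid ones are equivalent if they have the same label, and are
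otherwise sorted by $\prec$ on their labels.

\begin{lemma}
\label{preorder}
This relation is a total preorder on all models. It has a comparison formula of
size polynomial in $\lambda$ and in the size of $F_0$ and $F_1$.
\end{lemma}

\begin{proof}
No pattern occurs among the records of the valid models of a given header,
since its two boxes cannot be opened to three different numbers. By
Lemma~\ref{records-three}, any three distinct labels of these models belong to
a single key. By Lemma~\ref{labels}, they do not form a cycle. A relation that
holds in exactly one direction on every pair and has no cycle of length three
is a linear order. The first claim follows.

Validity is a conjunction of polynomially many implications between terms and
copies of $F_0$ and $F_1$. Equality and alphabetical order have formulae of
polynomial size. So does $\prec$: every bit of $V'_tU_t$ is the parity of
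polynomially many conjunctions of two variables, and parity has formulae of
quadratic size.
\end{proof}

The sequence $X_0,\ldots,X_{2^\lambda-1}$ is generated as follows. A secret is
drawn. For every pattern, the two numbers in $\{1,2,3\}$ other than $a^*$ are
sealed in its two boxes, in random order and with independent seals. This is
the header of all models of the sequence. The model $X_j$ contains a record of
position $j$ generated from the secret, and the pointers and openings required
by validity. They are available because the record does not satisfy $P_{a^*}$.
The pointers and openings that are not required are set to zero.

All these models are valid, and $X_0<X_1<\cdots$ by Lemma~\ref{labels}. The
test distribution is that of $(X_0,X_1)$. Let $Q$ be the number of seals in a
header, which is polynomial and depends only on $\lambda$.

\begin{theorem}
\label{bound}
If the seal scheme is $(10s,\delta)$-hiding, every history of size at most $s$
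has advantage at most $s\,(16\cdot2^{-\lambda}+24\,Q\delta)$ on this test
distribution.
\end{theorem}

\begin{proof}
Let $j<k$. Alter the pair $(X_j,X_k)$ by replacing every seal that neither
model opens with a fresh seal of zero.

This changes the acceptance probability of a circuit of size $10s$ by at most
$Q\delta$. To see this, fix the secret, the two records and the order of the
boxes, and replace one seal at a time. The seals are now independent, and the
opening of the replaced one appears nowhere. Fixing all other seals and
openings leaves a circuit of size at most $10s$ that reads only that seal.

The altered pair can be generated from its two records alone, by a procedure
that does not depend on $j$ and $k$. For each pattern, take the numbers $a$
such that one of the two records satisfies $P_a$. They are at most two. Seal
them in distinct boxes chosen uniformly, and fill the remaining boxes with
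seals of zero. Give each model the pointer and opening it requires. This is the
distribution of the altered pair whatever $a^*$ is, because the order of the
boxes is uniform and independent of the records.

By Lemma~\ref{records-two}, the altered pairs for $(j,k)$ and $(0,1)$ are
within distance $2^{-\lambda}$. The original pairs are therefore
$(10s,2Q\delta+2^{-\lambda})$-indistinguishable. Lemma~\ref{alike} with
$M=2^\lambda$ and $m\leq s$ gives the bound.
\end{proof}

\section{Hardness of approximation}
\label{hardness}

The construction only lacks a seal scheme. One-way functions provide it.

\begin{theorem}
\label{lower}
If a one-way function exists, there is a family of doxastic states on the same
indices, with comparison formulae of polynomial size and samplable test
distributions, on which every family of histories of polynomial size has
negligible advantage.
\end{theorem}

\begin{proof}
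The seals are Naor's commitments~\cite{naor-91} with a fixed first message. Let
$G$ be as in Fact~\ref{generator}. Since $2^{2k}<2^{3k}$, some string $d$ of
$3k$ bits is not of the form $G(x)+G(x')$. A seal of $b$ is $G(x)+b\,d$, for
uniform $x$. Its opening comprises $x$ and the values of the gates of $G$,
which a formula of polynomial size checks. No string seals both bits, by the
choice of $d$. Both distributions of seals are indistinguishable from uniform.
For every polynomial $s$, the scheme is thus $(10s,\delta)$-hiding with
negligible $\delta$. The bound of Theorem~\ref{bound} is negligible.

Generating $(X_0,X_1)$ takes a circuit of polynomial size, except that uniform
shifts, invertible matrices and nonzero multipliers cannot be drawn exactly
from fair bits. They are drawn by polynomially many attempts, with a legal
default value if all fail. The result is a samplable test distribution within
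distance $2^{-\lambda}$ of the exact one. Advantages change by at most
$2^{1-\lambda}$.
\end{proof}

Theorem~\ref{bound} does not need the seals to be samplable. If the test
distribution is not required to be samplable either, a worst-case assumption
suffices. It holds for example if
$\mathrm{NP}\cap\mathrm{coNP}\not\subseteq\mathrm{P/poly}$.

\begin{theorem}
\label{worst}
If some two disjoint languages in NP are not separated by circuits of
polynomial size, there is a family of doxastic states with comparison formulae
of polynomial size and test distributions, not necessarily samplable, on which
every family of histories of polynomial size has negligible advantage.
\end{theorem}

\begin{proof}
The Cook--Levin theorem gives formulae $F_0$ and $F_1$ of polynomial size whose
seals are the strings of length $\lambda$ in the two languages. The
distributions come from a standard minimax argument~\cite{impa-95}.

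Suppose that both sets of seals are nonempty and that no distributions make the
scheme $(s,1/s)$-hiding. Consider the game where a player chooses a seal $z_0$
of zero and a seal $z_1$ of one, and the other chooses a circuit $C$ of size at
most $s+1$ and gains $C(z_1)-C(z_0)$. The extra node allows for a negation.
Every mixed strategy of the first player has a reply that gains more than
$1/s$. By the minimax theorem, some distribution on circuits satisfies
$\E\,C(z_1)-\E\,C(z_0)\geq 1/s$ for all $z_0$ and $z_1$. By Hoeffding's
inequality, the average of some $O(\lambda s^2)$ circuits is within $1/(3s)$ of
this expectation on all strings of length $\lambda$. A threshold on the average
separates the two sets, with size polynomial in $\lambda$ and $s$.

The languages have no separator of polynomial size. For every $k$, infinitely
many lengths therefore have a $(\lambda^k,\lambda^{-k})$-hiding scheme. Choose
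one such length for each $k$, in increasing order. The bound of
Theorem~\ref{bound} is negligible on these indices.
\end{proof}

\section{Approximation without one-way functions}
\label{converse}

In this section one-way functions are assumed not to exist. A family of
doxastic states is fixed, with comparison formulae of polynomial size and
samplable test distributions $D$. The number of variables is $n$.

The plan is for the two models of a test pair to find, each on its own, the
same pivot $z$ with $I\leq z<J$. A revision that compares a model with its
pivot then sorts them. The pivot is the end of a random walk among the test
pairs. The walk has to be long enough to forget whether it started from $I$ or
from $J$, yet it must not drift away from them.

\subsection{Tags}

Drift is controlled by the length of the pairs. The rank of a model is the
number of equivalence classes that precede it. Let $d(I,J)$ be the rank of $J$
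minus that of $I$, and $\len(I,J)=\log_2d(I,J)$. This number is between $0$ and
$n$ on test pairs. It may be hard to compute, but either model and a short tag
almost determine it.

\begin{lemma}
\label{tags}
For every polynomial $N$ there are circuits of polynomial size that compute
tags $\alpha(I,J)$ and $\beta(I,J)$ in $\{0,\ldots,N\}$, and there are
functions $f$ and $g$, such that over $D$
\[
\E\,|\len(I,J)-f(I,\alpha)|\leq 2n/N,\qquad
\E\,|\len(I,J)-g(J,\beta)|\leq 2n/N .
\]
\end{lemma}

\begin{proof}
Draw $J_1,\ldots,J_N$ independently from the distribution of the second model
given that the first is $I$. Let $\alpha$ be the number of them that are
strictly less than $J$. Let $f(I,\alpha)$ be the length from $I$ to the
$(\alpha+1)$-th least of them, or $n$ if $\alpha=N$.

The difference $f(I,\alpha)-\len(I,J)$ is the gap from the length of $J$ to the
least length of another sample that is at least as large, or to $n$ if there is
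none. The corresponding gaps of the $N+1$ models $J,J_1,\ldots,J_N$ add up to
at most $n$. These models are exchangeable given $I$. The expected gap of $J$
is thus at most $n/(N+1)$.

Now draw the samples by Fact~\ref{inversion} with error $N^{-2}$, setting $f$
to zero when the selected sample is not greater than $I$. The whole experiment
moves by distance at most $1/N$, and the expectation by at most $n/N$. Some
fixed value of the random bits of the $N$ samplers does no worse than the
average. It makes $\alpha$ a circuit and $f$ a function of $I$ and $\alpha$.
The tag $\beta$ is symmetric.
\end{proof}

From now on $N=4096\,n^2$. The two {\em ends} of a pair $e=(I,J)$ are
$A(e)=(I,\alpha)$ and $B(e)=(J,\beta)$.

\subsection{Pivots}

The walk alternates between keeping one end and keeping the other. That it
forgets its starting end is shown by the entropy method for random
walks~\cite{kaim-vers-83,benj-etal-15}.

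\begin{lemma}
\label{pivots}
There are two randomized circuits of polynomial size whose output distributions
$p_A$ and $q_B$ on the two ends of a pair drawn from $D$ satisfy
\[
\E\sum_{z\,:\,I\leq z<J}\min\big(p_A(z),q_B(z)\big)\geq\frac15 .
\]
\end{lemma}

\begin{proof}
Draw $e_0$ from $D$. Draw $e_{i+1}$ from $D$ conditioned on
$A(e_{i+1})=A(e_i)$ if $i$ is even, and on $B(e_{i+1})=B(e_i)$ if $i$ is odd.
Every $e_i=(I_i,J_i)$ is distributed as $D$, and each step is reversible. Let
$\tau=64n-1$.

By the Markov property, the conditional entropies
\[
H(I_\tau|B(e_0))\geq H(I_\tau|A(e_0))\geq H(I_\tau|B(e_2))
\geq\cdots\geq H(I_\tau|A(e_{\tau-1}))
\]
are nonincreasing. They lie between $0$ and $n$. For one of the $32n$ even
indices $i<\tau$, the difference
$H(I_\tau|B(e_i))-H(I_\tau|A(e_i))$ is at most $1/32$.

Let $t=\tau-i$, which is odd, and let $Z=I_t$. Write $A=A(e_0)$ and $B=B(e_0)$.
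The walk is invariant under even shifts, so $H(Z|B)-H(Z|A)\leq 1/32$. Let $p_A$
and $q_B$ be for now the distributions of $Z$ given $A$ and given $B$. The
first is also the distribution of $Z$ given $e_0$. The entropy difference is
therefore the expected Kullback--Leibler divergence of $p_A$ from $q_B$. By the
inequalities of Pinsker and Jensen, their expected distance is at most $1/8$.

The next step locates $Z$. Since $t$ is odd, the sequence of the kinds of steps
reads the same backwards. Consequently, $(e_0,e_t)$ is distributed as
$(e_t,e_0)$, and $I_0\leq Z$ holds with probability at least $1/2$.

Consecutive pairs share an end. By Lemma~\ref{tags}, their lengths differ by at
most $4n/N$ in expectation. The sum
$\Delta=\sum_{i<t}|\len(e_{i+1})-\len(e_i)|$ has expectation at most
$4n\tau/N\leq 1/16$. Hence $\Delta\leq 1/2$ with probability at least $7/8$. In
this case $d(e_i)\leq\sqrt2\,d(e_0)$ for all $i\leq t$, and
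\[
\sum_{i<t}|d(e_{i+1})-d(e_i)|\leq\sqrt2\,(\ln 2)\,d(e_0)\,\Delta<d(e_0).
\]
Each step either keeps the first model or keeps the second. It thus moves the
rank of the first by at most $|d(e_{i+1})-d(e_i)|$. The total move is less than
$d(e_0)$, which implies $Z<J_0$.

Altogether, $I_0\leq Z<J_0$ holds with probability at least $3/8$. This
probability is $\E\sum_{I\leq z<J}p_A(z)$. Subtracting the expected distance
between $p_A$ and $q_B$ proves the inequality in the statement with $1/4$ in
place of $1/5$.

Finally, $p_A$ is sampled from $A$ by $t$ conditional draws, and $q_B$ from $B$
by $t+1$, the first of which redraws $e_0$. Perform them by
Fact~\ref{inversion} with error $1/(40(\tau+1))$. In the exact walk every draw
is conditioned on an end of a pair distributed as $D$. Coupling the two walks
step by step shows that each of $p_A$ and $q_B$ changes by expected distance at
most $1/40$. The expected sum of the minima decreases by at most $1/20$.
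\end{proof}

\subsection{The history}

The two ends have overlapping distributions of pivots, but need the very same
pivot. They obtain it by looking for a pivot of a given hash value. This use of
inversion for correlated sampling follows Bun et al.~\cite{bun-etal-23}.

\begin{lemma}
\label{agreement}
There are two circuits of polynomial size that, run respectively on the ends
$A$ and $B$ of a pair drawn from $D$, output the same model $z$ with
$I\leq z<J$ with probability at least $1/(1600(n+5))$.
\end{lemma}

\begin{proof}
The terms less than $2^{-n-4}$ contribute at most $1/16$ to the sum of
Lemma~\ref{pivots}. The others contribute at least $1/8$. For
$k=0,\ldots,n+4$, let $C_k(e)$ be the set of the models $z$ such that
$I\leq z<J$ and $2^{-k}\leq\min(p_A(z),q_B(z))<2^{1-k}$. Some $k$ satisfies
\[
\E\,|C_k(e)|\,2^{-k}\geq\frac1{16(n+5)} .
\]

Let $h$ be a uniform affine map from $n$ bits to $k$ bits, and $v$ a uniform
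string of $k$ bits. Both ends receive $h$ and $v$. Suppose first that they draw
independently from $p_A$ and $q_B$ conditioned on $h(z)=v$, when this is
possible.

A model $z\in C_k(e)$ satisfies $h(z)=v$ with probability $2^{-k}$. Given this,
the other models in $h^{-1}(v)$ have expected mass at most $2^{-k}$ under each
of the two distributions, by pairwise independence. With probability at least
$1/2$ both masses are at most $4\cdot2^{-k}$. Each end then draws $z$ with
probability at least $1/5$. Summing over $z$, the ends agree on a member of
$C_k(e)$ with probability at least $1/(800(n+5))$.

The conditional draws are now implemented by Fact~\ref{inversion}. For the
first end, sample $z$ given $(A,h,h(z))$, where $z$ is drawn from $p_A$, with
error $\eta=1/(3200(n+5))$. This error is an average where $v$ has weight
$p_A(h^{-1}(v))$, while the actual weight of $v$ is $2^{-k}$. However, the
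agreements counted above only involve values $v\in h(C_k(e))$, for which the
former weight is at least the latter. The probability of agreement thus
decreases by at most $\eta$. The same applies to the second end, which leaves
$1/(1600(n+5))$. Fixing $h$, $v$ and the random bits to their best values gives
the circuits.
\end{proof}

A model does not know its tag, nor whether it is the first or the second of the
pair. Both are guessed. The history is arranged so that wrong guesses do no
harm on average.

\begin{theorem}
\label{upper}
There is an absolute constant $\gamma>0$ such that, if one-way functions do not
exist, every family of doxastic states with comparison formulae of polynomial
size and samplable test distributions has histories of $n+1$ revisions and
polynomial size with advantage at least $\gamma n^{-5}$.
\end{theorem}

\begin{proof}
Draw $a$ and $b$ uniformly from $\{0,\ldots,N\}$, and a uniform affine map
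$\chi$ from $n$ bits to one. The pivot $\pi(x)$ of a model $x$ is the output of
the first circuit of Lemma~\ref{agreement} on $(x,a)$ if $\chi(x)=0$, and of
the second on $(x,b)$ otherwise.

For every test pair, with probability $1/(4(N+1)^2)$ the numbers $a$ and $b$
are its tags, $\chi(I)=0$ and $\chi(J)=1$. Some fixed $a$, $b$ and $\chi$
therefore give
\[
\varepsilon=\Pr[\pi(I)=\pi(J)\mbox{ and }I\leq\pi(I)<J]
\geq\frac1{6400\,(n+5)(N+1)^2}\geq\gamma n^{-5}.
\]

Let $S$ be the circuit satisfied by the models $x$ such that $x\leq\pi(x)$, and
let $\pi_1,\ldots,\pi_n$ compute the bits of the pivot. Consider the two
histories
\[
[S,\pi_1,\ldots,\pi_n]\qquad\mbox{and}\qquad
[S,\neg\pi_1,\ldots,\neg\pi_n].
\]
They sort in opposite ways every pair with different pivots. They both sort by
$S$ every pair with the same pivot. Such a pair is never reversed, since $I<J$
and $J\leq\pi(J)$ imply $I\leq\pi(I)$. It is sorted correctly exactly when
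$I\leq\pi(I)<J$. The two advantages add up to $2\varepsilon$, and one of them
is at least $\varepsilon$.
\end{proof}

Since $n$ is polynomial, this advantage is not negligible.
Theorem~\ref{lower} and Theorem~\ref{upper} combine into the main result.

\begin{theorem}
\label{main}
One-way functions in the sense of Definition~\ref{oneway} exist if and only if
there is a family of doxastic states, with comparison formulae of polynomial
size and samplable test distributions, on which every family of histories of
polynomial size has negligible advantage.
\end{theorem}

\section{Rankings and heterogeneous sequences}
\label{other}

Doxastic states are often stored as numbers: each model has a degree of
disbelief~\cite{spoh-88}, or a penalty for the formulae it
falsifies~\cite{cost-etal-04}. They also result from revisions other than
lexicographic. Advantage is defined for these representations in the same way,
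from the strict order they produce. They do no better.

\begin{corollary}
The conclusions of Theorem~\ref{lower} and Theorem~\ref{worst} hold, under the
respective assumptions, also for:
\begin{itemize}
\item rankings of the models by natural numbers computed in binary by circuits
of polynomial size;
\item sequences of polynomial size of lexicographic, natural, restrained,
severe, plain severe, moderate severe, very radical and full meet revisions by
formulae, in any mix, applied to the flat state.
\end{itemize}
\end{corollary}

\begin{proof}
A ranking produces the same order as the history of its negated bits, from the
least significant to the most. This history has polynomial size. A sequence of
the listed revisions translates into a lexicographic one producing the same
order, in polynomial time with an oracle for
satisfiability~\cite{libe-23,libe-24-b}. The result has polynomial size.
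\end{proof}

\section{Conclusions}
\label{conclusions}

Accepting a loss of information does not always make a small history possible.
If one-way functions exist, an agent may hold transitive beliefs and compare
any two situations quickly, while no small history of revisions and no small
ranking predicts its answers to some easily generated questions noticeably
better than a coin. If they do not exist, a small history always captures a
noticeable part of the answers of such an agent to such questions. Whether
lossy histories always achieve something is thus equivalent to the basic
question of cryptography, in its non-uniform form.

Several problems remain. The advantage in Theorem~\ref{upper} is small; whether
the absence of one-way functions allows for a constant one, or one close to
perfect, is open. The converse of Theorem~\ref{worst} is also open. The states
of Section~\ref{construction} are artificial and have many variables, and the
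results say nothing about how often such states arise in applications. They
also start from a comparison formula. How much accuracy survives when a given
history is cut to a fraction of its own size is a different question.

\end{document}
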